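# The Minimax Rate of the Conditional Quantile under Dependent Right Censorship with Excluded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a conditional quantile of a right censored lifetime when the lifetime and the censoring time are dependent in an unknown way. No copula family and no regression structure are assumed. Of the $d=k+q$ continuous covariates, $k$ may act on the censoring and $q\ge1$ are excluded from it. The quantile and the design density are $\beta$-Hölder, the subdensity of the censored observations is $\gamma$-Hölder in the covariates, with $1\le\gamma\le\beta$, and boundedness and positivity conditions hold. The excluded covariates must move the quantile across the whole time range under study, starting from a time before which at most a fraction $\eta$ of the subjects is censored. We prove that the minimax risk in supremum norm, up to a fixed horizon, is of exact order

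$$\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+k+q}}+\Big(\frac{L_n}{n}\Big)^{\frac{\beta}{2\beta+k+\beta/\gamma}}+\eta ,$$

where $L_n=\log n$ if $k\ge1$ and $L_n=1$ if $k=0$. Thus, for $\eta=0$, the rate for uncensored data can be kept if and only if $q\ge\beta/\gamma$.

2020 Mathematics Subject Classification: 62G08, 62N02, 62C20.

Keywords and phrases: conditional quantile, dependent censoring, exclusion restriction, minimax rate, prediction.

## 1. Introduction

A forecast of a lifetime should not be driven by a few very long survivors. This is the usual reason for predicting with the conditional median, or another conditional quantile, in place of the mean. For complete data, Chaudhuri [5] estimated a smooth conditional quantile by local polynomials. The benchmark in supremum norm is the rate $(\log n/n)^{\beta/(2\beta+d)}$ of Stone [20], for smoothness $\beta$ and $d$ covariates.

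For a lifetime $T$ censored by $C$, Beran [1] and Dabrowska [7] assumed that $T$ and $C$ are independent given the covariate $X$. Ould-Saïd and Sadki [18], whose paper is our starting point, assumed that $C$ is independent of $(T,X)$, and built a kernel quantile predictor on one pooled Kaplan-Meier estimator. Their condition joins two statements: the covariates do not act on the censoring, and the censoring says nothing about the subject's own prognosis. Conditional independence keeps the second statement, although it is the doubtful one when patients withdraw because they are getting worse. We keep part of the first statement and drop the second.

Without some restriction the law of $T$ is not identified (Tsiatis [22]), and most remedies restrict the copula. It is known in Zheng and Klein [26], and parametric in Czado and Van Keilegom [6] and in the quantile regression of D'Haen et al. [8]. It is Archimedean in Hiabu et al. [12] and Tedesco [21], who use exclusion restrictions. Other authors leave the copula free and restrict the margins, which have a proportional hazards type of structure in Heckman and Honoré [11] and Fermanian [10], and an accelerated failure time structure in Lee and Lewbel [15]. Bond and Shaw [3] and Willems et al. [24] obtained bounds. The closest work is that of Shih et al. [19]. They leave the copula and both margins free, exclude two covariates from the censoring, and identify the ratio of the two partial effects, but not the margin itself. We know of no minimax theory for the conditional quantile in this setting.

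Let $(X_i,T_i,C_i)$, $1\le i\le n$, be independent copies of $(X,T,C)$, with $T$ and $C$ real-valued. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb I_{\{T_i\le C_i\}}$. The covariate $X=(Z,W)$ takes values in $\mathcal X=[0,1]^k\times[0,1]^q$, with $k\ge0$, $q\ge1$ and $d=k+q$, and we write $x=(z,w)$. For a fixed $p\in(0,1)$, the conditional quantile $\xi(x)$ is defined by

$$\mathbb P(T\le\xi(x)\mid X=x)=p .$$

We determine the minimax rate for $\xi$ when $W$ is excluded from the censoring, under the smoothness, positivity and range conditions of Section 3. If no censoring occurs before the start of the range, the unknown dependence has a simple effect: in the exponent of the rate, it replaces $q$ by $\max(q,\beta/\gamma)$. Here $\gamma$ is the smoothness of the subdensity of the censored observations. When $\gamma=\beta$, one excluded covariate restores the rate for complete data, however many other covariates act on the censoring. When $q\gamma<\beta$, every estimator loses a power of $n$.

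Section 2 defines the estimator. Section 3 contains the assumptions and the matching upper and lower bounds. Section 4 deals with prediction and confidence sets, and the proofs are in Section 5.

## 2. Definition of the Estimator

Our standing assumption is that

$$\Psi(t\mid z):=\mathbb P\big(T>\xi(x),\ C>t\mid X=x\big)\quad\text{does not depend on } w. \tag{1}$$

**Remark 1.** Condition (1) says that, among the subjects who outlive their quantile, $C$ is independent of $W$ given $Z$. It concerns the single level $p$, and it is implied by the condition of [18]. It also holds if $T=m(X,e)$, with $m$ strictly increasing in a continuously distributed scalar $e$, and $(e,C)$ is independent of $W$ given $Z$. The dependence between $e$ and $C$ is then unrestricted; this is the model of [19].

Put $H(t\mid x)=\mathbb P(Y>t\mid X=x)$, and let $f_0(s\mid x)\,ds=\mathbb P(Y\in ds,\ \delta=0\mid X=x)$. Both are determined by the law of the observations. The construction rests on two relations, made precise in Lemma 1:

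$$H(s\mid x)=\Psi(s\mid z)\quad\text{and}\quad f_0(s\mid x)=-\partial_s\Psi(s\mid z)\qquad\text{when }\xi(x)=s. \tag{2}$$

The second holds because a subject who is censored just as its quantile is reached is known to outlive that quantile. If $\Psi$ is known up to time $s$, the first relation locates the level set $\{\xi=s\}$. The censorings on this set then tell us how $\Psi$ continues. We solve this system by Picard iteration, with a new part of the sample at each stage.

If $C$ is independent of $(T,X)$ with distribution function $G$, then $\Psi=(1-p)(1-G)$, and the first relation in (2) is the estimating equation of Ying et al. [25]. Identification through differential equations has been used in competing risks and Roy models by Komarova [14] and D'Haultfœuille and Maurel [9]. Curves driven by an estimated vector field were studied by Koltchinskii et al. [13].

**Tuning.** Fix $0<a<b<\tau<1$, $M\ge1$ and $1\le\gamma\le\beta$. With $L_n$ as in the abstract, let

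$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2+d/\beta}},\qquad \sigma_n=\Big(\frac{L_n}{n}\Big)^{\frac1{2+k/\beta+1/\gamma}},\qquad \varepsilon=\max(\rho_n,\sigma_n).$$

The two bandwidths are $h=1/\lceil\varepsilon^{-1/\beta}\rceil$ and $u=1/\lceil\varepsilon^{-1/\gamma}\rceil$. The $h$-cubes and $u$-cubes are the cells of the regular partitions of $\mathcal X$, or of $[0,1]^q$, with these sides. Let $\Pi^\gamma_u(x,x')$ be the kernel of the orthogonal projection in $L^2(\mathcal X)$ onto the functions that are polynomials of degree $<\gamma$ on each $u$-cube. Define $\Pi_h^\beta$ likewise.

Let $J=\lceil\frac14\log_2n\rceil$. Take disjoint sets of indices $I_0,\dots,I_J$ of sizes $n_0=\lfloor n/2\rfloor$ and $n_j=\lfloor2^{j-J-2}n\rfloor$ for $j\ge1$. The density $\ell$ of $X$ is estimated by

$$\ell_n(x)=\max\Big\{\frac1M,\ \frac1{n_0}\sum_{i\in I_0}\Pi_h^\beta(x,X_i)\Big\}.$$

For an $h$-cube $Q$ with centre $x_Q$, let $m_Q(x)\in\mathbb R^N$ be the vector of the monomials $((x-x_Q)/h)^\nu$, $|\nu|<\beta$, the first one being $1$. Let $\mathcal P_Q$ be the finite set of polynomials $P=\theta^{\top}m_Q$ with

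$$\theta\in n^{-1}\mathbb Z^N,\qquad|\theta_0|\le M+2,\qquad|\theta_\nu|\le Mh\ \ (\nu\ne0).$$

Choose a finite set $\mathcal W\subset[0,1]^q$ such that every point is within $\varepsilon$ of a point of $\mathcal W$ in the same $u$-cube. Finally, put

$$r_0=\frac{\min(a,1-\tau)}{2Md},\qquad K=\Big\lceil\Big(\frac{r_0}{u\sqrt q}\Big)^{q-1}\Big\rceil .$$

**Iteration.** We construct functions $D_j(s,x)$ that measure the distance between $\xi(x)$ and $s$. Start with $D_0\equiv0$, and perform the following steps for $j=1,\dots,J$. Ties are broken in a fixed order.

*Step 1.* Let $s\in(a,\tau]$ and $z\in[0,1]^k$. In each $u$-cube of $[0,1]^q$, find the point $w\in\mathcal W$ minimizing $D_{j-1}(s,(z,w))$. Of these points, keep the $K$ with the smallest values, and call them $w_{jl}(s,z)$, $1\le l\le K$. Put

$$A_j(s,z,x')=\frac1K\sum_{l=1}^K\Pi_u^\gamma\big((z,w_{jl}(s,z)),x'\big).$$

*Step 2.* Estimate $\Psi$ by

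$$\psi_j(t\mid z)=1-p-\frac1{n_j}\sum_{i\in I_j}(1-\delta_i)\,\mathbb I_{\{a<Y_i\le t\wedge\tau\}}\,\frac{A_j(Y_i,z,X_i)}{\ell_n(X_i)} . \tag{3}$$

*Step 3.* For $P\in\mathcal P_Q$, form the residual vector

$$R_{j,Q}(P)=\frac1{n_jh^d}\sum_{i\in I_j}\frac{m_Q(X_i)}{\ell_n(X_i)}\,\mathbb I_{\{X_i\in Q,\ Y_i>P(X_i)\}}-\frac1{h^d}\int_Qm_Q(x)\,\psi_j(P(x)\mid z)\,dx . \tag{4}$$

For $x\in Q$ and $s\in[-M,\tau]$, put

$$D_j(s,x)=\min\big\{\|R_{j,Q}(P)\|:\ P\in\mathcal P_Q,\ |P(x)-s|\le\varepsilon\big\}. \tag{5}$$

**The estimator.** For $i=1,2$, let $b_i$ be the multiple of $1/n$ nearest to $b+i(\tau-b)/3$. For $x\in Q$, let $\tilde\xi(x)$ minimize $D_J(s,x)$ over $s\in n^{-1}\mathbb Z\cap[-M,b_2]$. We estimate $\xi\wedge b$ by

$$\xi_n(x)=\begin{cases}b,&\text{if the first coordinate of }R_{J,Q}(b_1)\text{ is positive},\\ \tilde\xi(x)\wedge b,&\text{otherwise.}\end{cases} \tag{6}$$

**Remark 2.** When $k\ge1$ and $\gamma<\beta$, the function $\psi_j$ is deliberately undersmoothed in $z$. We never need it to be accurate at a given $z$, since only its averages enter (4). Combining undersmoothing with sample splitting is an idea from semiparametric estimation; see Newey and Robins [17].

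## 3. Assumptions and Main Results

For $\alpha\ge1$, let $\mathcal H^\alpha(M)$ be the class of functions on $\mathcal X$ whose derivatives up to order $r=\lceil\alpha\rceil-1$ are bounded by $M$, those of order $r$ being Hölder with exponent $\alpha-r$ and constant $M$. Such functions are Lipschitz with constant $M\sqrt d$.

For $\eta\in[0,1]$, the model $\mathcal M(\eta)$ consists of the laws for which a version of the conditional law given $X=x$ satisfies (1) and the following conditions for every $x$.

**A1.** $\xi$ and $\ell$ belong to $\mathcal H^\beta(M)$, and $\ell\ge1/M$.

**A2.** The pair $(T,C)$ has a conditional density $f(t,s\mid x)$ such that:

(i) $f(t,s\mid x)\le M$ for $|t|\le M$ and $a\le s\le\tau$, and the conditional density of $T$ is at most $M$;

(ii) $x\mapsto f_0(s\mid x)=\int_s^\infty f(t,s\mid x)\,dt$ belongs to $\mathcal H^\gamma(M)$ for each $s\in[a,\tau]$.

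**A3.** For all $t\le\tau$,

$$\mathbb P\big(T\text{ lies between }t\text{ and }\xi(x),\ C>t\mid X=x\big)\ge M^{-1}\min(|t-\xi(x)|,1).$$

**A4.** For every $z$, $\min_w\xi(z,w)\le0$ and $\max_w\xi(z,w)\ge1$.

**A5.** $\mathbb P(C\le a\mid X=x)\le\eta$.

**Comments on the assumptions.** Assumption A2 is the only regularity imposed on the dependence, and it asks for no smoothness in time. Assumption A3 replaces the usual conditions of a positive density and sufficient follow-up. It holds if

$$f(t,s\mid x)\ge1/M\qquad\text{for }|t-\xi(x)|\le1,\ \ \tau\le s\le\tau+1. \tag{7}$$

In A4, the values $0$ and $1$ only fix the origin and unit of time. No monotonicity and no lower bound on the gradient of $\xi$ are required.

Assumptions A4 and A5 together are the substantive restriction. For every $z$, some value of $w$ must bring the quantile before a time by which little censoring has occurred. We have $\eta=0$ when every subject is followed at least until $a$. Theorem 2 shows that the error caused by $\eta>0$ cannot be removed.

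From now on, $\lesssim$ and $\asymp$ denote bounds with positive constants that depend only on $p,a,b,\tau,\beta,\gamma,k,q,M$. All statements hold for $n$ larger than a number depending on the same quantities. The supremum norm on $\mathcal X$ is $\|\cdot\|_\infty$.

**Theorem 1.** *Uniformly over $\mathcal M(\eta)$, the estimator* (6) *satisfies*

$$\mathbb E\,\|\xi_n-\xi\wedge b\|_\infty\lesssim\rho_n+\sigma_n+\eta . \tag{8}$$

*If $k=0$, the same bound holds for $\mathbb E\sup_{t\le b}|\psi_J(t)-\Psi(t)|$.*

**Theorem 2.** *There is an $M_0=M_0(p,a,b,\tau,\beta,\gamma,k,q)$ such that, for $M\ge M_0$,*

$$\inf_{\hat\xi}\ \sup_{\mathcal M(\eta)}\ \mathbb E\,\|\hat\xi-\xi\wedge b\|_\infty\gtrsim\rho_n+\sigma_n+\eta , \tag{9}$$

*where the infimum is over all estimators. The bound holds already for the laws under which $X$ is uniform, $C$ is independent of $X$, and the conditional copula of $(T,C)$ depends on $z$ only.*

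Comparing the exponents of $\rho_n$ and $\sigma_n$ gives the following threshold.

**Corollary 1.** *For $M\ge M_0$, the minimax risk over $\mathcal M(0)$ is of order $\rho_n$ if $q\gamma\ge\beta$. If $q\gamma<\beta$, it is of order $\sigma_n$, which exceeds $\rho_n$ by a power of $n$.*

The next result shows that the last two terms in (9) are due to the dependence alone.

**Proposition 1.** *Consider the laws in $\mathcal M(\eta)$ under which $C$ is independent of $(T,X)$. In* (4), *replace $\psi_J$ by $(1-p)(1-G_n)$, where $G_n$ is the Kaplan-Meier estimator of the distribution function $G$ of $C$, and take $\varepsilon=\rho_n$. Then the risk of* (6) *is $\lesssim\rho_n$, whatever $\eta$ is.*

**Remark 3.** Take $\eta=0$ and one covariate, as in [18]. If $\beta=\gamma=2$, the minimax rate is $(\log n/n)^{2/5}$, with or without independence. If $\beta=2$ and $\gamma=1$, dropping independence slows it to $n^{-1/3}$. More generally, for $k=0$ and $\gamma=1$ the rate is $n^{-1/3}$ for every $\beta>q$, however smooth the quantile is.

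**Remark 4.** The estimator uses $\beta$, $\gamma$ and $M$, but not $\eta$. It is designed to attain the rate. We do not study adaptation or numerical performance.

## 4. Applications

### 4.1. Prediction

Let $(X_{n+1},T_{n+1})$ be a new subject, and let $\pi_n(x)$ be the probability that $T_{n+1}\le\xi_n(x)$ given $X_{n+1}=x$ and the sample. Since the conditional density of $T$ is at most $M$, Theorem 1 gives the following.

**Corollary 2.** *Uniformly over $\mathcal M(\eta)$,*

$$\mathbb E\sup_{x\in\mathcal X}\,(\pi_n(x)-p)_+ +\mathbb E\sup_{x:\,\xi(x)\le b}|\pi_n(x)-p|\lesssim\rho_n+\sigma_n+\eta .$$

Up to this error, $\xi_n(X_{n+1})$ is a lower prediction bound of conditional level $1-p$ for the uncensored lifetime. It is not conservative where $\xi\le b$.

### 4.2. Confidence sets

Let $k=0$, and fix $x$ with $\xi(x)\le b$. Let $n_x$ be the number of $X_i$ within distance $v_n$ of $x$, and $H_n(t)$ the proportion of these subjects with $Y_i>t$. With $t_{1-\alpha/2}$ the standard normal quantile, put

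$$\mathcal I_n=\Big\{t\le b:\ |H_n(t)-\psi_J(t)|\le t_{1-\alpha/2}\sqrt{H_n(t)(1-H_n(t))/n_x}\Big\}.$$

**Corollary 3.** *Let $k=0$ and let the law belong to $\mathcal M(0)$. If $nv_n^d\to\infty$ and $nv_n^{d+2}(\log n)^2\to0$, then $\mathbb P(\xi(x)\in\mathcal I_n)\to1-\alpha$, and $\sup_{t\in\mathcal I_n}|t-\xi(x)|=O_P((nv_n^d)^{-1/2})$.*

## 5. Auxiliary Results and Proofs

The first lemma is the quantitative form of (2).

**Lemma 1.** (i) *For $t\le\tau$, the difference $H(t\mid x)-\Psi(t\mid z)$ has the sign of $\xi(x)-t$, and*

$$M^{-1}\min(|\xi(x)-t|,1)\le|H(t\mid x)-\Psi(t\mid z)|\le M|\xi(x)-t| .$$

*In particular, for $-M-3\le t\le\tau$, it equals $\kappa(t,x)(\xi(x)-t)$ with $\kappa\asymp1$.*

(ii) *$|\Psi(t\mid z)-(1-p)|\le\eta$ for $t\le a$.*

(iii) *$\Psi(\cdot\mid z)$ is absolutely continuous. For each $(z,w)$ and almost every $s\in[a,\tau]$,*

$$|f_0(s\mid z,w)+\partial_s\Psi(s\mid z)|\le M|\xi(z,w)-s| .$$

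**Proof.** By (1), the difference in (i) equals $\mathbb P(t<T\le\xi(x),C>t\mid X=x)$ if $t\le\xi(x)$. Otherwise it equals $-\mathbb P(\xi(x)<T\le t,C>t\mid X=x)$. Apply A2(i) and A3.

Part (ii) follows from A5. For (iii), condition (1) gives $-\partial_s\Psi(s\mid z)=\int_{\xi(x)}^\infty f(t,s\mid x)\,dt$ for almost every $s$. Subtract this from $f_0(s\mid x)$ and use A2(i). ∎

**Lemma 2.** *For every $z$ and $s\in[a,\tau]$, the set $\{w:\xi(z,w)=s\}$ meets at least $K$ of the $u$-cubes.*

**Proof.** On a cube of side $r_0$, the function $\xi(z,\cdot)$ varies by at most $Mdr_0=\min(a,1-\tau)/2$. By A4 there are two such cubes $B$ and $B+v$ in $[0,1]^q$, with $\xi(z,\cdot)<a$ on the first and $\xi(z,\cdot)>\tau$ on the second. Every segment from $y\in B$ to $y+v$ meets the level set. This settles the case $q=1$.

For $q\ge2$, it follows that the projection of the level set on $v^\perp$ contains a ball of diameter $r_0$. The projection of a $u$-cube lies in a ball of diameter $u\sqrt q$. Comparing $(q-1)$-dimensional volumes gives the result. ∎

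The population version of (4) is

$$R^0_Q(P)=h^{-d}\int_Qm_Q(x)\big[H(P(x)\mid x)-\Psi(P(x)\mid z)\big]\,dx .$$

Put $\omega=\varepsilon+NMh$, and note that $J\omega\to0$. A polynomial in $\mathcal P_Q$ varies by at most $NMh$ on $Q$. Hence every $P$ admitted in (5) satisfies $\sup_QP\le s+\omega$. The next lemma shows that the accuracy of $D_j(s,\cdot)$ depends only on the errors made up to time $s+\omega$.

**Lemma 3.** *The set in* (5) *is not empty. Let $s\in[-M,\tau-\omega]$, and suppose that $\|R_{j,Q}(P)-R_Q^0(P)\|\le\Delta$ for all $Q$ and all $P\in\mathcal P_Q$ with $\sup_QP\le s+\omega$. Then, for every $x$,*

$$D_j(s,x)\lesssim|\xi(x)-s|+\varepsilon+\Delta,\qquad|\xi(x)-s|\lesssim D_j(s,x)+\varepsilon+\Delta . \tag{10}$$

**Proof.** Let $P^*$ be the Taylor polynomial of $\xi$ at $x_Q$ of degree $<\beta$. Then $\sup_Q|\xi-P^*|\lesssim h^\beta\le\varepsilon$. Let $P\in\mathcal P_Q$ with $\sup_QP\le\tau$, and write $P^*-P=\vartheta^\top m_Q$. By Lemma 1(i),

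$$R_Q^0(P)=\Gamma\vartheta+O(\varepsilon),\qquad\Gamma=h^{-d}\int_Q\kappa(P(x'),x')\,m_Q(x')m_Q(x')^\top dx' .$$

The eigenvalues of $\Gamma$ are $\asymp1$, and $\|\vartheta\|\asymp\sup_Q|P^*-P|$. Therefore

$$\|R_Q^0(P)\|\lesssim\sup_Q|\xi-P|+\varepsilon,\qquad\sup_Q|\xi-P|\lesssim\|R_Q^0(P)\|+\varepsilon . \tag{11}$$

The second inequality in (11), applied to the minimizer in (5), gives the second inequality in (10).

Now take $P^*+s-P^*(x)$ and round its coefficients towards zero to multiples of $1/n$. For any $s\in[-M,\tau]$, the result $P$ belongs to $\mathcal P_Q$ and satisfies $|P(x)-s|\le N/n\le\varepsilon$, so it is admitted in (5). Also $\sup_Q|\xi-P|\lesssim|\xi(x)-s|+\varepsilon$. The first inequality in (11) completes the proof. ∎

Let $\bar\psi_j$ and $\bar R_{j,Q}$ be the expectations of (3) and (4) given the observations in $I_0,\dots,I_{j-1}$. Under this conditioning, $A_j$ and $\ell_n$ are fixed.

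The kernel $\Pi_u^\gamma$ is $O(u^{-d})$ and vanishes unless its arguments lie in the same $u$-cube. The points $w_{jl}(s,z)$ lie in distinct cubes, and $Ku^d\gtrsim u^{k+1}$. Hence, writing $x'=(z',w')$,

$$|A_j(s,z,x')|\lesssim u^{-k-1}\,\mathbb I_{\{|z-z'|_\infty\le u\}},\qquad\int_{\mathcal X}|A_j(s,z,x')|\,dx'\lesssim1 . \tag{12}$$

The next two lemmas deal with the bias and with the stochastic error.

**Lemma 4.** *For every $z$ and $t\le\tau$,*

$$|\bar\psi_j(t\mid z)-\Psi(t\mid z)|\lesssim\varepsilon+\eta+\|\ell_n-\ell\|_\infty+\int_a^{t\vee a}\max_l|\xi(z,w_{jl}(s,z))-s|\,ds .$$

**Proof.** For $t\le a$, this is Lemma 1(ii). For $t>a$,

$$\bar\psi_j(t\mid z)=1-p-\int_a^t\!\int_{\mathcal X}A_j(s,z,x')f_0(s\mid x')\frac{\ell(x')}{\ell_n(x')}\,dx'\,ds .$$

By (12) and $\ell_n\ge1/M$, replacing $\ell/\ell_n$ by $1$ costs $O(\|\ell_n-\ell\|_\infty)$. The kernel reproduces polynomials of degree $<\gamma$. By A2(ii), the inner integral then equals

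$$\frac1K\sum_{l=1}^Kf_0(s\mid z,w_{jl}(s,z))+O(u^\gamma),$$

and $u^\gamma\le\varepsilon$. Since $\mathcal W$ is finite, Lemma 1(iii) holds for almost every $s$ simultaneously for all $w\in\mathcal W$. Integrate it over $(a,t]$ and use Lemma 1(ii) at time $a$. ∎

**Lemma 5.** *Let $S_j=\max_{Q,\,P\in\mathcal P_Q}\|R_{j,Q}(P)-\bar R_{j,Q}(P)\|$. Then*

$$\mathbb E\|\ell_n-\ell\|_\infty\lesssim\varepsilon,\qquad\mathbb ES_j\lesssim2^{J-j}\varepsilon .$$

*If $k=0$, then also $\mathbb E\sup_t|\psi_j(t)-\bar\psi_j(t)|\lesssim2^{J-j}\varepsilon$.*

**Proof.** We use a standard consequence of Bernstein's inequality ([4], Corollary 2.6 and Theorem 2.10). Take $\mathcal N\ge2$ averages, each of $m$ independent copies of a variable $U$ with $|U|\le V$ and $\mathbb EU^2\le V$. The expected maximum of their absolute deviations from their means is at most an absolute constant times

$$\sqrt{\frac{V\log\mathcal N}{m}}+\frac{V\log\mathcal N}{m}. \tag{13}$$

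The number of pairs $(Q,P)$ is polynomial in $n$, and $n/n_j\lesssim2^{J-j}$. By the definition of $\varepsilon$,

$$\frac{\log n}{nh^d}\lesssim\varepsilon^2,\qquad\frac{L_n}{nh^ku}\lesssim\varepsilon^2 . \tag{14}$$

On each $Q$, the projection estimator of $\ell$ is a fixed bounded linear function of the average of $h^{-d}m_Q(X_i)\mathbb I_{\{X_i\in Q\}}$, and its bias is $O(h^\beta)$. Truncation at $1/M$ does not increase its error. So (13) with $V\asymp h^{-d}$, together with (14), gives the first claim. The same value of $V$ bounds the contribution of the first term of (4) to $\mathbb ES_j$ by $O(2^{J-j}\varepsilon)$.

Up to a nonrandom vector, the second term of (4) is the average over $i\in I_j$ of

$$U_i=\frac{1-\delta_i}{\ell_n(X_i)\,h^d}\int_Qm_Q(x)\,\mathbb I_{\{a<Y_i\le P(x)\wedge\tau\}}\,A_j(Y_i,z,X_i)\,dx .$$

The first bound in (12) gives

$$\|U_i\|\lesssim h^{-d}\,h^qu^k\,u^{-k-1}=h^{-k}u^{-1}.$$

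The second bound in (12), with $f_0\le M$, shows that the conditional mean of $\|U_i\|$ is $\lesssim1$. Thus (13) applies with $V\asymp h^{-k}u^{-1}$. For $k\ge1$ we conclude by (14).

For $k=0$, we must avoid the logarithm. Write

$$\psi_j(t)=1-p-\frac1{n_j}\sum_{i\in I_j}a_i\mathbb I_{\{Y_i\le t\}}.$$

By (12), the conditional mean of $a_i^2$ is $\lesssim u^{-1}$. Symmetrize with independent random signs and order the observations by $Y_i$. Doob's inequality for the partial sums gives

$$\mathbb E\sup_t|\psi_j(t)-\bar\psi_j(t)|\le\frac4{n_j}\Big(\sum_{i\in I_j}\mathbb Ea_i^2\Big)^{1/2}\lesssim(n_ju)^{-1/2}\lesssim2^{J-j}\varepsilon .$$

Up to a constant, this supremum dominates the deviation of the second term of (4). ∎

**Proof of Theorem 1.** Put $\zeta_j=\varepsilon+\eta+\|\ell_n-\ell\|_\infty+S_j$. We show by induction that

$$|\xi(z,w_{jl}(s,z))-s|\le B_je^{\lambda s}\qquad\text{for all }z,\ l\text{ and }a<s\le\tau-(j-1)\omega, \tag{15}$$

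for a constant $\lambda>0$ and random variables $B_j$ defined below. For $j=1$, take $B_1=M+1$.

Assume (15) at stage $j$, and let $t\le\tau-(j-1)\omega$. The conditional mean of the first term of (4) differs from its counterpart in $R_Q^0(P)$ by $O(\|\ell_n-\ell\|_\infty)$. Together with Lemma 4, this gives

$$\|R_{j,Q}(P)-R_Q^0(P)\|\le c_1\big(\zeta_j+B_je^{\lambda t}/\lambda\big)\qquad\text{whenever }\sup_QP\le t, \tag{16}$$

where $c_1$ does not depend on $\lambda$.

Fix $z$ and $s\in(a,\tau-j\omega]$, and let $\Delta$ be the right side of (16) for $t=s+\omega$. By Lemma 2, at least $K$ cubes contain a point $w\in\mathcal W$ with $|\xi(z,w)-s|\lesssim\varepsilon$. At these points, $D_j\lesssim\varepsilon+\Delta$ by the first inequality in (10). The same bound therefore holds at the $K$ points selected at stage $j+1$. The second inequality in (10) yields

$$|\xi(z,w_{j+1,l}(s,z))-s|\le c_2\big(\zeta_j+B_je^{\lambda(s+\omega)}/\lambda\big),$$

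where $c_2$ does not depend on $\lambda$. Choose $\lambda=8c_2$. For large $n$ we have $e^{\lambda\omega}\le2$, so (15) holds at stage $j+1$ with

$$B_{j+1}=c_2\zeta_j+B_j/4 .$$

By Lemma 5, and since $4^{-J}\le n^{-1/2}\le\varepsilon$,

$$\mathbb EB_J\lesssim4^{-J}+\sum_{j<J}4^{j-J}\big(\eta+2^{J-j}\varepsilon\big)\lesssim\varepsilon+\eta .$$

For large $n$, $b_2+\omega\le\tau-(J-1)\omega$. So (16) gives a random variable $\Delta$, with $\mathbb E\Delta\lesssim\varepsilon+\eta$, that bounds $\|R_{J,Q}(P)-R_Q^0(P)\|$ whenever $\sup_QP\le b_2+\omega$.

If $\xi(x)\le b_2$, compare $\tilde\xi(x)$ with the grid point nearest to $\xi(x)$. By (10),

$$|\tilde\xi(x)-\xi(x)|\lesssim\varepsilon+\Delta . \tag{17}$$

By Lemma 1(i), there is a constant $c_3>0$ such that the first coordinate of $R_Q^0(b_1)$ is at most $-c_3$ if $\xi(x)\le b$, and at least $c_3$ if $\xi(x)>b_2$. If $\Delta\ge c_3$, the error of $\xi_n$, which is at most $M+1$, is $\lesssim\Delta$. If $\Delta<c_3$, there are three cases.

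- If $\xi(x)\le b$, then $\xi_n(x)=\tilde\xi(x)\wedge b$, and (17) applies.
- If $b<\xi(x)\le b_2$, both values in (6) are within $O(\varepsilon+\Delta)$ of $b$, by (17).
- If $\xi(x)>b_2$, then $\xi_n(x)=b$.

Thus $\|\xi_n-\xi\wedge b\|_\infty\lesssim\varepsilon+\Delta$, which proves (8). The statement for $k=0$ follows from Lemmas 4 and 5, from (15) and from the bound on $\mathbb EB_J$. ∎

**Proof of Theorem 2.** We use Theorems 2.2 and 2.5 of Tsybakov [23] in the following form. Suppose that the targets of $\mathcal N+1$ laws are pairwise at distance at least $D$, and that the Kullback-Leibler divergence of each sample law from the first is at most $\mathcal K$. Then the minimax risk is $\gtrsim D$ if $\mathcal N\ge2$ and $\mathcal K\le\frac1{10}\log\mathcal N$, or if $\mathcal N=1$ and $\mathcal K\le1$. It suffices to obtain the three terms of (9) separately.

Throughout, $X$ is uniform and $y=3w_1-1\in[-1,2]$, where $w_1$ is the first coordinate of $w$. Let $\bar G$ be the survival function of the uniform law on $(a,a+2)$, and put $\Lambda=4/\min(p,1-p)$. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, support in $[-1,1]$ and $\chi(0)=1$. A *bump of width $h$* is a product of translates of $\chi(\cdot/h)$, one for each coordinate.

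We use the following interpolation fact. If $0<h\le1$ and the derivatives of a function of each order $i\le\lceil\alpha\rceil$ are $O(h^{\alpha-i})$, then it belongs to $\mathcal H^\alpha(O(1))$. In this proof, $c>0$ is a small constant and the bounds $O(\cdot)$ do not depend on $M$.

*The term $\rho_n$.* Let $C$ have survival function $\bar G$ and be independent of $(T,X)$. Let $T=\xi(X)+e$, where $e$ is independent of $X$ and normal, with variance $1$ and $p$-quantile $0$. Put $h=\rho_n^{1/\beta}$. Take $\xi=y$, or $\xi=y+c\rho_n\theta_i(x)$, where the $\theta_i$ are $\mathcal N\asymp h^{-d}$ bumps of width $h$ with disjoint supports in $\{0<y<b/2\}$.

Here $f_0(s\mid x)$ is a smooth function of $\xi(x)$, and (7) holds. So these laws belong to $\mathcal M(0)$ for large $M$. Even for uncensored data, the divergences are $O(c^2n\rho_n^2h^d)=O(c^2\log n)$. For small $c$, this gives the bound $\rho_n$.

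*The term $\sigma_n$.* We perturb the copula and the law of $T$ together, in such a way that $H$ does not change. Write $\sigma=\sigma_n$, $h=\sigma^{1/\beta}$ and $u=\sigma^{1/\gamma}$, so that $\sigma\le u\le h$. Let $\varphi$ be a $C^\infty$ function with compact support in $(a,b)$, equal to $1$ near a point $t_0$.

If $k\ge1$, let $\theta_1,\dots,\theta_{\mathcal N}$ be $\mathcal N\asymp h^{-k}$ bumps of width $h$ in the variable $z$, with disjoint supports. If $k=0$, let $\mathcal N=1$ and $\theta_1=1$. Put $\theta_0=0$. For each $i$, define a law as follows, with

$$\alpha(t,z)=c\,\sigma\,\varphi(t)\,\theta_i(z).$$

Given $X=x$, let $(V,C)$ have the joint survival function

$$S(v,t\mid z)=\bar G(t)\Big[1-v+\alpha(t,z)\,\chi\Big(\frac{v-p}u\Big)\Big],\qquad0\le v\le1 .$$

Its mixed derivative on $(0,1)\times(a,a+2)$ is $\frac12+O(c\sigma/u)$, which lies in $[\frac14,\frac34]$ for small $c$. So this is a probability law. Under it, $V$ is uniform and $C$ has survival function $\bar G$, whatever $x$ is.

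Put $v_0(t,x)=p+(t-y)/\Lambda$, and let $v(t,x)$ be the solution of

$$v-\alpha(t,z)\,\chi\Big(\frac{v-p}u\Big)=v_0(t,x). \tag{18}$$

For small $c$, the derivative of the left side with respect to $v$ lies in $[\frac12,\frac32]$. The solution is therefore unique and smooth, and $1/(3\Lambda)\le\partial_tv\le3/\Lambda$. It equals $v_0$ when $|v_0-p|\ge u$. Define $T$ by $v(T,X)=V$.

Since $\{T>\xi(X)\}=\{V>p\}$, condition (1) holds with $\Psi(t\mid z)=S(p,t\mid z)$. The bounds on the density of $(V,C)$ and on $\partial_tv$ give A2(i) and (7).

Setting $v=p$ in (18), we find that the quantile solves

$$\xi+\Lambda c\sigma\,\theta_i(z)\,\varphi(\xi)=y . \tag{19}$$

Thus $\xi$ is a fixed smooth function of $(y,c\sigma\theta_i(z))$ that equals $y$ when the second argument vanishes. The derivatives of order $r$ of $\xi-y$ are therefore $O(\sigma h^{-r})$, which gives A1. Assumption A4 holds because $\xi=y$ for $y\in\{-1,2\}$.

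At a point where $y=t_0$ and $\theta_i(z)=1$, equation (19) gives $\xi=t_0-\Lambda c\sigma$ under the $i$th law, and $\xi=t_0$ under all the others. Hence the targets are pairwise at distance at least $\Lambda c\sigma$.

We turn to the observations. By (18),

$$H(t\mid x)=S(v(t,x),t\mid z)=\bar G(t)\,(1-v_0(t,x))$$

on the support of $T$, so $H$ is the same under all the laws. Differentiating $S$ in its second argument gives, for $t\in[a,\tau]$,

$$f_0(t\mid x)=\tfrac12(1-v_0(t,x))-c\sigma\,\bar G(t)\,\varphi'(t)\,\theta_i(z)\,\chi\Big(\frac{v(t,x)-p}u\Big). \tag{20}$$

By (18), the last factor in (20) is a fixed smooth function, with bounded derivatives, of $(v_0-p)/u$ and $\alpha/u$. Since $\sigma\le u\le h$, the derivatives of order $r$ in $x$ of the last term of (20) are $O(\sigma u^{-r})$. This gives A2(ii), and so all these laws belong to $\mathcal M(0)$ for large $M$.

Compared with the law $i=0$, the subdensity $f_0$ changes by $O(c\sigma)$, and only on the set where

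$$t\in(a,b),\qquad\theta_i(z)>0,\qquad|t-y|<\Lambda u .$$

This set has Lebesgue measure $O(h^ku)$. The two subdensities of $(Y,\delta)$ add up to $-\partial_tH$, so that of the uncensored observations changes by the opposite amount. On this set and for $i=0$, they are at least $(1-p)/4$ and $1/(2\Lambda)$ respectively. Bounding the Kullback-Leibler divergence by the chi-square divergence, we get

$$\mathcal K=O(c^2n\sigma^2h^ku)=O(c^2L_n).$$

For $k\ge1$ we have $\log\mathcal N\asymp\log n$. In both cases, a small $c$ gives the bound $\sigma_n$.

*The term $\eta$.* Let $T=y+\Lambda(V-p)$, with $(V,C)$ independent of $X$, and put $\eta'=\eta/\Lambda\le1/8$. With probability $1-\eta'$, let $V$ and $C$ be independent and uniform on $(0,1)$ and $(a,a+2)$. With probability $\eta'$, let $C$ be uniform on $(-\Lambda-2,-\Lambda-1)$. In that case let $V$ be independent of $C$, and uniform on $(0,1)$ under the first law and on $(p,1)$ under the second.

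The subjects of the second component are always censored, so the observations have the same distribution under both laws. The first law has $\xi=y$, while the second has

$$\xi=y+\frac{\eta p}{1-\eta'+\eta'/(1-p)} .$$

This shift lies between $\eta p(1-p)$ and $\eta p$. Hence A4 holds, and both quantiles are below $b$ where $y=-1$. Condition (1), A1, A2, A5 and (7) are immediate for large $M$. Any estimator therefore has risk at least $\eta p(1-p)/2$ under one of the two laws. ∎

**Proof of Proposition 1.** Here $\Psi=(1-p)(1-G)$. The inequality of Bitouzé et al. [2], with the roles of $T$ and $C$ interchanged, states that for an absolute constant $c_4$ and all $\lambda>0$,

$$\mathbb P\Big(\sqrt n\,\sup_t\,\mathbb P(T>t)\,|G_n(t)-G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+c_4\lambda}.$$

By A1 and A4, $\mathbb P(T>\tau)\ge(1-p)\,\mathbb P(\xi(X)\ge\tau)\gtrsim1$. Hence $\mathbb E\sup_{t\le\tau}|G_n(t)-G(t)|\lesssim n^{-1/2}$.

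The first term of (4) and the error of $\ell_n$ are bounded as in Lemma 5, which uses only the first relation in (14). Thus the maximum $\Delta$ of $\|R_{J,Q}(P)-R_Q^0(P)\|$, over all $Q$ and all $P$ with $\sup_QP\le\tau$, has expectation $\lesssim\rho_n$. The argument from (17) onwards applies without change. ∎

**Proof of Corollary 3.** For $k=0$ we have $\varepsilon\le(\log n/n)^{1/(d+2)}$. The conditions on $v_n$ therefore give $nv_n^d(\varepsilon^2+v_n^2)\to0$. Also $n_x\asymp nv_n^d$ with probability tending to one. By Theorem 1,

$$\sqrt{n_x}\,\sup_{t\le b}|\psi_J(t)-\Psi(t)|\to0\quad\text{in probability}. \tag{21}$$

Given the covariates, the $n_x$ indicators of $\{Y_i>\xi(x)\}$ are independent. By Lemma 1(i), their means are $\Psi(\xi(x))+O(v_n)$. Moreover,

$$0<\Psi(\tau)\le\Psi(\xi(x))\le1-p,$$

where the first inequality follows from A3 with $t=\tau$ at a point where $\xi=b$. Lindeberg's theorem, (21) and Slutsky's theorem give the coverage.

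Let $\bar H(t)$ be the average of $H(t\mid X_i)$ over the $n_x$ subjects. The symmetrization argument of Lemma 5 gives $\sup_t|H_n(t)-\bar H(t)|=O_P(n_x^{-1/2})$. With (21), this shows that $|\bar H(t)-\Psi(t)|=O_P(n_x^{-1/2})$ uniformly in $t\in\mathcal I_n$.

If $|t-\xi(x)|\ge2M\sqrt d\,v_n$, the differences $H(t\mid X_i)-\Psi(t)$ all have the same sign, by Lemma 1(i). Each is at least $M^{-1}\min(|t-\xi(x)|/2,1)$ in absolute value. Since $v_n=o((nv_n^d)^{-1/2})$, the second claim follows. ∎
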